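# A Short Proof of the Bounded Deterioration Theorem for Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the Dennis–Walker theorem on the iteration $x_{k+1}=x_k-B_k^{-1}F(x_k)$ near a zero $x_*$ of $F$. Suppose that $|I-B_*^{-1}F'(x_*)|\le r_*<1$ and that the updates are of bounded deterioration relative to $B_*$. Then, for each $r\in(r_*,1)$, the iteration converges q-linearly at rate $r$ from every start close enough to $(x_*,B_*)$. The proof checks, for a single step, that a weighted sum of the matrix error and a power of the iterate error does not increase. It also covers inverse updates, and it requires of $F$ only differentiability at $x_*$. The accompanying characterizations of the rate of a q-linearly convergent iteration are included.

## 1. Introduction.

Bounded deterioration is a standard tool for proving that a quasi-Newton method converges locally. Its general form, in which the matrices need not approximate the true Jacobian, is the main result of Dennis and Walker [5, Theorem 2.1]. The purpose of this paper is to prove that theorem by a one-step argument.

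We consider the methods

$$x_{k+1}=x_k-B_k^{-1}F(x_k)=x_k-K_kF(x_k),\qquad B_k\in R^{n\times n},\quad K_k=B_k^{-1},\tag{1.1}$$

where $F:\Omega\to R^n$ and $\Omega\subset R^n$ is open. Throughout, we assume that

$$x_*\in\Omega,\qquad F(x_*)=0,\qquad F\text{ is differentiable at }x_*.\tag{1.2}$$

In [5], $\Omega$ is also convex and $|F'(x)-F'(x_*)|\le\gamma|x-x_*|^p$ on $\Omega$ for some $p\in(0,1]$. We do not need these further assumptions.

The difficulty is that the two errors depend on each other. The iterates contract only while $B_k$ stays near $B_*$, and $B_k$ stays near $B_*$ only because the iterates contract. Dennis and Walker, following Broyden, Dennis and Moré [1], resolve this by a simultaneous induction over all previous steps. They fix several constants by coupled inequalities, estimate the first step, sum the deterioration as a geometric series, and estimate the general step. The textbook proof for Broyden's method [4, Chapter 8] likewise carries a step-dependent bound on the matrix error.

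We use instead the function

$$V(x,B)=\|B-B_*\|+c\,|x-x_*|^p,$$

where $p$ is the exponent in the deterioration condition. For large $c$, the decrease of the second term pays for any increase of the first. A small sublevel set of $V$ is therefore invariant, and all the conclusions can be read off from that set. There is no series to sum and no step-dependent bound to carry.

The ingredients have precedents. Invariance of sublevel sets is Lyapunov's method, and the contraction estimate is essentially the one behind Ostrowski's theorem [8, §10.1]. Weighted sums of a matrix error and an iterate error occur in the analysis of particular updates by Rodomanov and Nesterov [9, §4] and in the starting conditions of Ye, Lin and Zhang [10]; see also [7]. The closest calculation we know is that of Kumada, Marumo and Takeda [6, §6.3]. They add a multiple of a linear-rate inequality to a matrix-error inequality and obtain a nonincreasing potential for a safeguarded BFGS method. Their linear rate is known beforehand from the safeguard. Here the potential is used to establish the rate itself, for every update of bounded deterioration.

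Section 2 proves the convergence theorem for direct and inverse updates. Section 3 derives the two rate theorems of [5], which extend the characterization of Dennis and Moré [3]. The simplification we claim is in section 2; section 3 condenses the arguments of [5].

## 2. Local convergence.

We write $|\cdot|$ for a vector norm and its subordinate operator norm, and $\|\cdot\|$ for an arbitrary fixed norm on $R^{n\times n}$. An update function $U$ assigns to each pair $(x,B)$ in its domain a nonempty set of matrices.

It is convenient to express differentiability in Carathéodory's form (cf. [2]). Put $A(x_*)=F'(x_*)$ and, for $x\in\Omega$ with $e=x-x_*\ne0$,

$$A(x)=F'(x_*)+\frac{[F(x)-F'(x_*)e]\,e^T}{e^Te}.$$

The last term has Euclidean operator norm $|F(x)-F'(x_*)e|_2/|e|_2$. Hence (1.2) gives

$$F(x)=A(x)(x-x_*),\qquad \lim_{x\to x_*}A(x)=F'(x_*).\tag{2.1}$$

**Theorem 2.1.** *Assume (1.2), and let $B_*$ be invertible with $|I-B_*^{-1}F'(x_*)|\le r_*<1$. Let $U$ be an update function on a neighborhood $N$ of $(x_*,B_*)$ whose members $(x,B)$ have $x\in\Omega$ and $B$ invertible. Suppose there are $p>0$ and $\alpha_1,\alpha_2\ge0$ such that, whenever $(x,B)\in N$ and $B_+\in U(x,B)$,*

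$$\|B_+-B_*\|\le(1+\alpha_1\sigma^p)\|B-B_*\|+\alpha_2\sigma^p,\tag{2.2}$$

*where $x_+=x-B^{-1}F(x)$ and $\sigma=\max\{|x-x_*|,|x_+-x_*|\}$.*

*Then each $r\in(r_*,1)$ admits $\epsilon_r,\delta_r>0$ with the following property. If $|x_0-x_*|<\epsilon_r$ and $|B_0-B_*|<\delta_r$, then the iteration*

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}\in U(x_k,B_k),$$

*is well defined for every choice of updates, it satisfies $|x_{k+1}-x_*|\le r|x_k-x_*|$ for all $k\ge 0$, and $\{|B_k|\}$ and $\{|B_k^{-1}|\}$ are uniformly bounded.*

**Proof:** Fix $c\ge1$ so large that $\alpha_1+\alpha_2+cr^p\le c$, which is possible since $r^p<1$. Set

$$V(x,B)=\|B-B_*\|+c|x-x_*|^p,\qquad W=\{(x,B):V(x,B)\le\delta\}.$$

For each $\delta>0$, $W$ is a bounded neighborhood of $(x_*,B_*)$, and it shrinks to that point as $\delta\to0$.

By (2.1), $x_+-x_*=[I-B^{-1}A(x)](x-x_*)$. As $(x,B)\to(x_*,B_*)$, we have $B^{-1}\to B_*^{-1}$, so the matrix in brackets tends to $I-B_*^{-1}F'(x_*)$, whose norm is less than $r$. We can therefore fix $\delta\in(0,1]$ so that $W\subset N$ and

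$$|B^{-1}|\le2|B_*^{-1}|,\qquad |x_+-x_*|\le r|x-x_*|\qquad\text{on }W.\tag{2.3}$$

Let $(x,B)\in W$ and $B_+\in U(x,B)$. Then $\sigma=|x-x_*|$ and $\|B-B_*\|\le1$, so (2.2) and (2.3) give

$$V(x_+,B_+)\le\|B-B_*\|+(\alpha_1+\alpha_2+cr^p)\,|x-x_*|^p\le V(x,B).\tag{2.4}$$

Thus $(x_+,B_+)\in W$. An iteration started in the bounded neighborhood $W$ is therefore well defined, stays in $W$, and satisfies (2.3) at every step. ∎

The inverse form of the theorem [5, Theorem 2.2] needs no new estimate.

**Theorem 2.2.** *Assume (1.2), and let $K_*$ be invertible with $|I-K_*F'(x_*)|\le r_*<1$. Let $U$ be an update function on a neighborhood $N\subset\Omega\times R^{n\times n}$ of $(x_*,K_*)$. Suppose there are $p>0$ and $\alpha_1,\alpha_2\ge0$ such that, whenever $(x,K)\in N$ and $K_+\in U(x,K)$,*

$$\|K_+-K_*\|\le(1+\alpha_1\sigma^p)\|K-K_*\|+\alpha_2\sigma^p,$$

*where $x_+=x-KF(x)$ and $\sigma=\max\{|x-x_*|,|x_+-x_*|\}$.*

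*Then each $r\in(r_*,1)$ admits $\epsilon_r,\delta_r>0$ with the following property. If $|x_0-x_*|<\epsilon_r$ and $|K_0-K_*|<\delta_r$, then the iteration*

$$x_{k+1}=x_k-K_kF(x_k),\qquad K_{k+1}\in U(x_k,K_k),$$

*is well defined for every choice of updates, it satisfies $|x_{k+1}-x_*|\le r|x_k-x_*|$ for all $k\ge0$, every $K_k$ is invertible, and $\{|K_k|\}$ and $\{|K_k^{-1}|\}$ are uniformly bounded.*

**Proof:** Define $c$, $V$ and $W$ as before, with $K,K_*$ in place of $B,B_*$. Now $x_+-x_*=[I-KA(x)](x-x_*)$, and the matrix in brackets tends to $I-K_*F'(x_*)$. For some $\delta\in(0,1]$, then, $W\subset N$, and on $W$ the matrix $K$ is invertible, $|K^{-1}|\le2|K_*^{-1}|$, and $|x_+-x_*|\le r|x-x_*|$. Inequality (2.4) holds with $K$ for $B$, so $W$ is invariant and the conclusions follow. ∎

Although the theorems do not ask for an explicit radius, one is easy to supply under the hypotheses of [5]. Let $\beta=|B_*^{-1}|$ and $\psi=|F'(x_*)|$, and let $|\cdot|\le\eta\|\cdot\|$ on matrices. If $2\beta\eta\delta\le1$, the Neumann series gives $|B^{-1}|\le2\beta$ and $|B^{-1}-B_*^{-1}|\le2\beta^2\eta\delta$ on $W$. The Hölder condition and the mean value inequality give $|F(x)-F'(x_*)(x-x_*)|\le\gamma\delta|x-x_*|$ there. Hence

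$$|x_+-x_*|\le[\,r_*+2\beta(\beta\eta\psi+\gamma)\delta\,]\,|x-x_*|,$$

and the proof of Theorem 2.1 works with any $\delta>0$ such that $W\subset N$ and

$$\delta\le\min\Big\{1,\ \frac1{2\beta\eta},\ \frac{r-r_*}{2\beta(\beta\eta\psi+\gamma)}\Big\}.$$

## 3. Rate of convergence.

We now turn to the conditions of [5, Theorems 3.1 and 3.2], under which (1.1) behaves asymptotically like the stationary iteration with $B_k\equiv B_*$. Write $e_k=x_k-x_*$ and $s_k=x_{k+1}-x_k$. Since all norms on $R^n$ are equivalent, the $o(\cdot)$ statements below do not depend on the norm.

**Theorem 3.1.** *Assume (1.2). Let $\{x_k\}\subset\Omega$ be generated by (1.1), with $e_k\ne0$ for all large $k$. Suppose that, in some norm and for some $r\in(0,1)$, $|e_{k+1}|\le r|e_k|$ for all $k$. Let $B_*$ be any invertible matrix and put $T=I-B_*^{-1}F'(x_*)$. Then the conditions*

$$(B_k-B_*)s_k=o(|s_k|)\tag{3.1}$$

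*and*

$$e_{k+1}=Te_k+o(|e_k|)\tag{3.2}$$

*are equivalent. When they hold, we have in every norm*

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}=\limsup_{k\to\infty}\frac{|Te_k|}{|e_k|}\le|T|,\tag{3.3}$$

*and the convergence is q-superlinear exactly when $Te_k=o(|e_k|)$.*

**Proof:** In the norm of the hypothesis, $(1-r)|e_k|\le|s_k|\le(1+r)|e_k|$, so $o(|s_k|)$ and $o(|e_k|)$ mean the same thing. Since $B_ks_k=-A(x_k)e_k$ and $x_k\to x_*$, (2.1) gives

$$B_*^{-1}(B_k-B_*)s_k=[I-B_*^{-1}A(x_k)]e_k-e_{k+1}=Te_k-e_{k+1}+o(|e_k|).$$

This proves the equivalence. By (3.2) and the triangle inequality, the two quotients in (3.3) differ by $o(1)$, which proves the rest. ∎

**Theorem 3.2.** *Keep the hypotheses of Theorem 3.1 and put $K_*=B_*^{-1}$. Assume in addition that $\{K_k\}$ and $\{K_k^{-1}\}$ are bounded, and let $\{y_k\}$ satisfy $K_*y_k-s_k=o(|s_k|)$. Then*

$$(K_k-K_*)y_k=o(|y_k|)\tag{3.4}$$

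*is equivalent to (3.2). In particular, (3.4) implies (3.3) and the criterion for q-superlinear convergence in Theorem 3.1.*

**Proof:** We have $y_k=B_*s_k+o(|s_k|)$ with $B_*$ invertible, so $o(|y_k|)$ and $o(|s_k|)$ mean the same thing. Because $\{K_k\}$ is bounded,

$$(K_k-K_*)y_k=(K_k-K_*)B_*s_k+o(|s_k|)=-K_k(B_k-B_*)s_k+o(|s_k|).$$

Since $\{K_k^{-1}\}$ is bounded as well, (3.4) is equivalent to (3.1), and Theorem 3.1 applies. ∎
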